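\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf 1}

\title{Bertrand Menu Competition When Rank and Productivity Disagree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n\ge2$ identical firms with constant returns that choose whom to hire but must pay wages that are monotone in a legal ranking of workers. Bertrand's outcome is known to survive when the ranking is productivity itself. We allow any relation between rank and productivity, under a compactness condition that holds for all finite and all one-dimensional rankings. We show that the core is non-empty: it contains a full-employment allocation in which firms form a ladder of pay scales and earn equal profits. If $h$ pay scales are needed to pay every worker her productivity, then every core allocation is a Bertrand allocation if and only if $n\ge h+1$, and wage posting has a pure equilibrium if and only if $n\ge2h$. If productivity has a density at each rank, core profits are positive for every $n$. The ladder's total profit is then asymptotic to $K/n$, for a constant $K$ that we identify. To first order, this is the smallest wage shortfall attainable by $n$ lawful firms that pay no worker more than her productivity.
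\end{abstract}

\section{Introduction}

Much of applied theory relies on Bertrand's conclusion that two identical firms are enough to bring wages to productivity. Kojima and Pakzad-Hurson (2025) show that this conclusion survives an important restriction on pay, namely that a firm may not pay a better worker less than a worse one. In their model ``better'' means more productive. Paying every worker her productivity is therefore lawful, and the restriction limits only the ways in which firms can outbid each other.

This paper asks what competition delivers when the restriction conflicts with paying productivity. Courts and collective agreements rank workers by what they can verify, such as seniority, credentials, and job grade. Employers see more than this. Some junior workers are then worth more than some senior workers, and workers of the same rank differ in value. A firm that bids for a productive junior worker must pay at least as much to every senior worker it employs, so it may prefer to let those workers go. Workers cease to be substitutes in the sense of Kelso and Crawford (1982), and it is not clear that any stable outcome exists.

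Formally, we take the cooperative and non-cooperative games of Kojima and Pakzad-Hurson and separate a worker's rank from her productivity. There are $n\ge2$ identical firms with constant returns. Each chooses a pay scale that is non-decreasing in rank and decides whom to employ. Ranks may be only partially ordered. We impose a compactness condition on the ranking, which holds for every finite or one-dimensional ranking, and leave the distribution of productivity at each rank unrestricted.

Our main result is that the core is non-empty in every such market. It contains an allocation that we call a \emph{balanced ladder}. The firms' pay scales are stacked one above another, every worker is employed, and at each rank the more productive workers go to the higher-paying firms. All firms earn the same profit. Thus a rule that equalizes pay within firms can turn identical firms into high-wage and low-wage employers. When productivity is atomless with full support at each rank, the balanced ladder is unique.

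Our second result says exactly when Bertrand's conclusion holds. Let $h$ be the least number of lawful scales needed to pay every worker her productivity. Some core allocation does so if and only if $n\ge h$, and every core allocation does so if and only if $n\ge h+1$. The non-cooperative game has a pure equilibrium if and only if $n\ge2h$. Kojima and Pakzad-Hurson study $h=1$, the only finite value at which the last two thresholds agree. If productivity has a density at each rank, however concentrated, then $h$ is infinite and no number of firms removes profit.

Our third result identifies what remains of Bertrand's logic in that case. Any $n$ lawful firms that pay nobody above her productivity must leave a gap between total productivity and total wages. As $n$ grows, the gap in a balanced ladder is asymptotic to the smallest possible one. In every core allocation it is asymptotically at most four times as large. Competition along a balanced ladder therefore pays workers, to first order, as much as the law and the firms' freedom to dismiss permit.

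The difficulty in proving existence is that a blocking firm can imitate one rival at low ranks and another at high ranks. Equal profits alone do not rule this out. We impose a balance condition on each pair of adjacent firms and show that these conditions add up to a bound on every block. A fixed-point argument produces scales that satisfy the conditions, and a discrete maximum principle shows that the scales do not cross.

Apart from Kojima and Pakzad-Hurson (2025), the closest work is Gentile Passaro, Kojima, and Pakzad-Hurson (2024). They show that a law equalizing pay between two groups generically segregates two firms by group and can sustain positive profit. They observe that core profits must be equal across firms. Their footnote 13 exhibits the simplest ladder, in which two firms facing uniform productivity pay flat wages of $0$ and $1/2$. Wages or prices that cannot be personalized are also studied by Manning (1994), Bulow and Levin (2006), and Kolotilin and Wolitzky (2026), and Feng and Zheng (2009) obtain wage dispersion among identical firms that compete to pick the best applicants. Here each of finitely many firms chooses an entire scale, and the ranking ties its parts together. Our balance condition has the form of the optimality condition for isotonic regression (Barlow et al., 1972). The constant in our third result is an order-constrained version of the quantization formulas of Bennett (1948) and Panter and Dite (1951), where the link between equal losses across cells and asymptotic optimality originates.

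Section 2 states the model and the results. Section 3 proves existence and derives the three thresholds, and Section 4 discusses scope. The Appendix proves uniqueness and the bounds on profit.

\section{Model and Results}

There are $n\ge2$ firms and a unit mass of workers. A worker is a triple $(s,v,\ell)$, where $s\in S$ is her rank, $v\in(0,1]$ is her productivity, and $\ell\in[0,1]$ is an index that allows firms to share workers who are otherwise identical. The set $S$ is a standard Borel space with a reflexive and transitive relation $\succeq$. Rank has distribution $\lambda$, productivity given rank $s$ has distribution $F_s$, and the index is uniform and independent. Let $\mu$ be the joint distribution.

A \emph{scale} is a measurable function $z:S\to[0,1]$ such that $z(s)\ge z(s')$ whenever $s\succeq s'$. We evaluate scales at a worker's rank and usually omit the argument. Constants in $[0,1]$ are scales. So are maxima, minima, convex combinations, and pointwise upper limits of scales, as well as $\min\{z+\varepsilon,1\}$ and $(z-\varepsilon)^+$ for $\varepsilon>0$. We assume throughout:
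\begin{itemize}
\item[(C)] Every sequence of scales has a subsequence that converges $\lambda$-almost everywhere.
\end{itemize}
This holds if $S$ is countable, with any ranking. It holds if $S\subseteq\mathbb R$ with the usual order, for any $\lambda$. It also holds if $S\subseteq\mathbb R^d$ with the coordinatewise order and $\lambda$ has a density.\footnote{The first case is a diagonal argument and the second is Helly's selection theorem. In the third, extend the scales monotonically to $\mathbb R^d$ and take a subsequence that converges on $\mathbb Q^d$. Its upper limit at $s$ is at most its lower limit at $s+(t,\dots,t)$ for every $t>0$. The two limits therefore differ at countably many points of each line parallel to the diagonal, and Fubini's theorem applies.}

An \emph{allocation} gives each firm $i$ a scale $w_i$ and a measurable set of employees $E_i$, with the sets $E_i$ disjoint. A worker's wage is $M:=w_i(s)$ if she belongs to $E_i$, and $M:=0$ if she is unemployed. Firm $i$ earns
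\[
\pi_i:=\int_{E_i}(v-w_i)\,d\mu .
\]
An allocation is a \emph{Bertrand allocation} if $M=v$ for almost all workers.

Firm $j$ \emph{blocks} an allocation if there are a scale $z$ and a measurable set of workers $E$ such that:
\begin{enumerate}
\item $z\ge M$ on $E$, with strict inequality for employees of other firms, and
\item $\int_E(v-z)\,d\mu>\pi_j$.
\end{enumerate}
The \emph{core} is the set of allocations that no firm blocks.

In the non-cooperative game, each firm simultaneously posts a scale and a measurable set of workers to whom it is offered. Each worker then accepts one offer or stays unemployed, and her payoff is her wage. An \emph{equilibrium} is a pure-strategy subgame perfect equilibrium in which the sets of workers hired are measurable. The market of Kojima and Pakzad-Hurson (2025) is the case in which $n=2$, $S=(0,1]$, and $v=s$.\footnote{They require monotonicity only among a firm's own workers or offers. With one-dimensional or countably many ranks, such a schedule extends to all of $S$ by taking the supremum over lower ranks. Wages above $1$ are never profitable, so we omit them.}

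An allocation is a \emph{ladder} if all workers are employed,
\[
0=w_1\le w_2\le\dots\le w_n\le w_{n+1}:=1,
\]
and every employee of firm $k$ satisfies $w_k(s)\le v\le w_{k+1}(s)$. Let
\[
p_k(s):=\iint (v-w_k(s))\,\one_{E_k}(s,v,\ell)\,d\ell\,dF_s(v)
\]
be the profit of firm $k$ at rank $s$. The ladder is \emph{balanced} if
\begin{equation}\label{bal}
\int (p_k-p_{k-1})(z-w_k)\,d\lambda\le0\qquad\text{for every scale $z$ and }k=2,\dots,n.
\end{equation}
To interpret this, note that $w_k$ is the boundary between firms $k-1$ and $k$. Competition pushes it up at ranks where firm $k$ is the more profitable of the two, and down at ranks where firm $k-1$ is. Condition \eqref{bal} says that no lawful change of $w_k$ moves in this direction on average.

Our main result is the following.

\begin{theorem}\label{t1}
A balanced ladder exists, and every balanced ladder is in the core. In particular, the core contains an allocation with full employment.

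If each $F_s$ is atomless with support $[0,1]$, the balanced ladder is unique up to null sets. In that case the scales $w$ for $n$ firms and $w'$ for $n+1$ firms satisfy $w'_k\le w_k\le w'_{k+1}$ almost everywhere, for $k=1,\dots,n$.
\end{theorem}

For a first example, let $v=y(s)\xi$, where $y$ is a positive scale and $\xi$ is uniform on $(0,1]$ and independent of rank. The scales $w_k=(k-1)y/n$ give $p_k=y/(2n^2)$ for all $k$, so they are balanced. Above the bottom firm, the log wage is a rank effect plus a firm effect. Firms keep a fraction $1/n$ of output.

For an example in which the order between ranks binds, take two firms and equal masses of juniors and seniors. Productivity is uniform on $(0,1]$ for juniors and on $(0,1/2]$ for seniors. Equalizing profits rank by rank would require firm 2 to pay juniors $1/2$ and seniors $1/4$, which is unlawful. Let it instead pay both $3/8$. Then $p_2-p_1$ equals $1/8$ for juniors and $-1/8$ for seniors, and \eqref{bal} holds. Each firm would like to combine the juniors of firm 2 with the seniors of firm 1, but no scale pays both groups their current wages.

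Next, let $h$ be the least number of scales $u_1,\dots,u_h$ such that $v\in\{u_1(s),\dots,u_h(s)\}$ for almost all workers, with $h=\infty$ if no finite number suffices. With finitely many ranks and productivities, $h$ is the length of the longest sequence of types $(s,v)$ of positive mass along which productivity strictly rises while rank weakly falls.\footnote{Such sequences are the chains of a strict partial order, and one scale can pay at most one member of a chain her productivity. By Mirsky (1971), a finite partial order splits into as many antichains as its longest chain has elements. For an antichain $Z$, the scale $z(s)=\max\{v':(s',v')\in Z,\ s\succeq s'\}$, with $\max\emptyset=0$, pays every type in $Z$ its productivity.}

\begin{theorem}\label{t2}
In a core allocation all firms earn the same profit, and it is positive unless the allocation is a Bertrand allocation. Moreover:
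\begin{enumerate}
\item[(a)] Some core allocation is a Bertrand allocation if and only if $n\ge h$.
\item[(b)] Every core allocation is a Bertrand allocation if and only if $n\ge h+1$.
\item[(c)] An equilibrium exists if and only if $n\ge2h$. Every equilibrium induces a Bertrand allocation.
\end{enumerate}
\end{theorem}

Finally, define the \emph{shortfall} of an allocation as $L:=\int(v-M)\,d\mu$. In a ladder it equals total profit. As a benchmark, let $Q_m$ be the infimum of the shortfall over all allocations with $m$ firms in which $M\le v$ almost everywhere:
\[
Q_m:=\inf_{\text{scales }u_1,\dots,u_m}\int(v-U)\,d\mu,\qquad U:=\max\big(\{0\}\cup\{u_j(s):u_j(s)\le v\}\big).
\]
Let $\mathcal G$ be the set of jointly measurable families $(g_s)_{s\in S}$ of positive probability densities on $[0,1]$ that are non-decreasing in $s$ in the sense of first-order stochastic dominance. When each $F_s$ has a density $f_s$, which we take to be jointly measurable, set
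\[
K:=\frac12\inf_{g\in\mathcal G}\iint\frac{f_s(t)}{g_s(t)}\,dt\,d\lambda(s).
\]

\begin{theorem}\label{t3}
Let $L_n$ be the shortfall of a balanced ladder with $n$ firms.
\begin{enumerate}
\item[(a)] $L_n\le1/n$, with equality for a balanced ladder in some market. Also, $L_n\le\frac{n}{n-m}Q_m$ whenever $1\le m<n$.
\item[(b)] If each $F_s$ has a density, then $0<K\le1/2$ and
\[
\lim_{n\to\infty}nL_n=\lim_{n\to\infty}nQ_n=K.
\]
\item[(c)] If each $F_s$ has a density and $L'_n$ is the shortfall of any core allocation with $n$ firms, then $K\le\liminf nL'_n\le\limsup nL'_n\le4K$.
\end{enumerate}
\end{theorem}

The Cauchy--Schwarz inequality gives
\begin{equation}\label{K}
K\ge\frac12\int\Big(\int_0^1\sqrt{f_s(t)}\,dt\Big)^2d\lambda(s).
\end{equation}
Equality holds if $f_s$ increases with $s$ in the likelihood ratio order. Indeed, the densities proportional to $\sqrt{f_s}$ are then stochastically non-decreasing, and their mixtures with the uniform density belong to $\mathcal G$.

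\section{Proof}

We proceed in four steps. The first reduces the core to one family of inequalities. The second shows that balanced ladders satisfy them, and the third constructs a balanced ladder. These steps prove the first paragraph of Theorem \ref{t1}. The fourth proves Theorem \ref{t2}.

\subsection*{Step 1: The Value of a Block}

Given an allocation and a scale $z$, let
\[
B(z):=\int_{\{M\le z<v\}}(v-z)\,d\mu .
\]
This is the profit from hiring every profitable worker whose current wage is at most $z$.

\begin{proposition}\label{p1}
An allocation is in the core if and only if $B(z)\le\pi_i$ for every scale $z$ and every firm $i$. In a core allocation:
\begin{enumerate}
\item[(i)] all firms earn the same profit $\pi$, and $B(w_i)=\pi$ for all $i$;
\item[(ii)] almost all workers have $M\le v$, and almost all workers with $M\le w_i<v$ are employed by firm $i$;
\item[(iii)] $\pi\ge0$, with equality if and only if the allocation is a Bertrand allocation.
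\end{enumerate}
\end{proposition}

\begin{proof}
A block that uses $z$ earns at most $B(z)$. Conversely, the scale $\min\{z+\varepsilon,1\}$ strictly raises the wage of every worker in $\{M\le z<v\}$, and hiring this set earns at least $B(z)-\varepsilon$. This proves the first claim. In a core allocation, therefore,
\[
\pi_i\ge B(w_i)\ge\int_{E_i}(v-w_i)^+\,d\mu\ge\pi_i .
\]
Equality throughout gives (ii). It also gives $\pi_i=B(w_i)\le\pi_j$ for all $i$ and $j$, which is (i), and $\pi\ge0$. If $\pi=0$, then by (ii) almost all employed workers have $M=v$. Since $B(0)=0$ and $v>0$, almost no worker is unemployed. The converse in (iii) is immediate.
\end{proof}

\subsection*{Step 2: Balanced Ladders Are Core Allocations}

We first express the balance condition in terms of sets of ranks.

\begin{lemma}\label{l1}
Let $w$ be a scale and $D$ a bounded measurable function on $S$. Suppose that $\int D\,(z-w)\,d\lambda\le0$ for every scale $z$. Then, for every scale $z$,
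\[
\int_{\{z>w\}}D\,d\lambda\le0\le\int_{\{z<w\}}D\,d\lambda .
\]
\end{lemma}

\begin{proof}
The function $z_\varepsilon:=\min\{\max\{z,w\},w+\varepsilon\}$ is a scale, and $(z_\varepsilon-w)/\varepsilon$ converges boundedly to $\one_{\{z>w\}}$ as $\varepsilon\downarrow0$. This gives the first inequality. For the second, use $\max\{\min\{z,w\},w-\varepsilon\}$.
\end{proof}

For a ladder, let $\kappa(t,s):=\max\{k\le n:w_k(s)\le t\}$ be the highest firm that pays at most $t$ at rank $s$. We write $p_{\kappa(z)}$ for the function $s\mapsto p_{\kappa(z(s),s)}(s)$.

\begin{proposition}\label{p2}
In a balanced ladder all firms earn the same profit $\pi$, and
\begin{equation}\label{key}
B(z)\le\int p_{\kappa(z)}\,d\lambda\le\pi\qquad\text{for every scale }z.
\end{equation}
Hence every balanced ladder is in the core.
\end{proposition}

The first inequality says that, at each rank, a blocking firm can profitably take workers from only one firm. The second says that it gains nothing by choosing different firms at different ranks.

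\begin{proof}
Let $D_k:=p_k-p_{k-1}$. Lemma \ref{l1} with $z=1$ gives $\int_{\{w_k<1\}}D_k\,d\lambda\le0$. Where $w_k=1$, we have $p_k=0$ and so $D_k\le0$. Lemma \ref{l1} with $z=0$ gives $\int_{\{w_k>0\}}D_k\,d\lambda\ge0$. Where $w_k=0$, we have $p_{k-1}=0$ and so $D_k\ge0$. Thus $\int D_k\,d\lambda=0$, and profits are equal.

It follows from Lemma \ref{l1} that $\int_{\{z\ge w_k\}}D_k\,d\lambda=-\int_{\{z<w_k\}}D_k\,d\lambda\le0$. Because the scales are ordered,
\[
p_{\kappa(z)}=p_1+\sum_{k=2}^nD_k\one_{\{z\ge w_k\}}.
\]
Integration gives the second inequality in \eqref{key}.

For the first, take an employee of firm $k$ with $M\le z<v$. Then $w_k\le z<w_{k+1}$ at her rank, so $k=\kappa(z(s),s)$ and $v-z\le v-w_k$. Integrating over these workers gives the inequality. Proposition \ref{p1} now shows that the ladder is in the core.
\end{proof}

\subsection*{Step 3: Existence of a Balanced Ladder}

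Two obstacles arise. First, $F_s$ may have atoms, so profits can jump when a scale moves. We handle this by letting adjacent firms share the workers on their common boundary. Second, \eqref{bal} compares $w_k$ with all scales, including those that cross its neighbors. We therefore allow the scales to cross in the fixed-point problem, and prove afterwards that they do not.

\begin{proposition}\label{p3}
A balanced ladder exists.
\end{proposition}

\begin{proof}
For $a\in[0,1]$ and $b\in[0,2]$, define
\begin{align*}
\varphi^-_s(a,b)&:=\int(v-a)^+\one_{\{v<b\}}\,dF_s(v)-(a-b)^+,\\
\varphi^+_s(a,b)&:=\int(v-a)^+\one_{\{v\le b\}}\,dF_s(v)-(a-b)^+.
\end{align*}
Then $-1\le\varphi^-_s\le\varphi^+_s\le1$. Both functions are non-negative if $a\le b$, and both equal $b-a<0$ if $a>b$. By Fatou's lemma, $\varphi^-_s$ is lower semicontinuous and $\varphi^+_s$ is upper semicontinuous.

\emph{A fixed point.} Let $\mathcal Z$ be the set of scales, viewed as a subset of $L^2(\lambda)$. It is convex, and it is norm compact by (C). Let $\mathcal P:=\{p\in L^2(\lambda):|p|\le1\}$, with the weak topology. It is convex, compact, and metrizable. For $w=(w_2,\dots,w_n)\in\mathcal Z^{n-1}$, put $w_1:=0$, $b_k:=w_{k+1}$ for $k<n$, and $b_n:=2$. To each $(w,p)\in\mathcal Z^{n-1}\times\mathcal P^n$ assign the set of $(z,q)\in\mathcal Z^{n-1}\times\mathcal P^n$ such that
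\begin{align*}
&z_k\in\arg\max_{y\in\mathcal Z}\int(p_k-p_{k-1})\,y\,d\lambda&&(k=2,\dots,n),\\
&\varphi_s^-(w_k,b_k)\le q_k(s)\le\varphi_s^+(w_k,b_k)\ \text{ almost everywhere}&&(k=1,\dots,n).
\end{align*}
This set is non-empty and convex.

To see that the graph is closed, let $(w^j,p^j,z^j,q^j)$ lie in it and converge to $(w,p,z,q)$. The inner products of a bounded weakly convergent sequence with a norm convergent sequence converge, so each $z_k$ is a maximizer. Pass to a subsequence along which $w^j\to w$ almost everywhere. For every measurable $A\subseteq S$, weak convergence, Fatou's lemma, and upper semicontinuity give
\[
\int_Aq_k\,d\lambda\le\limsup_j\int_A\varphi_s^+(w^j_k,b^j_k)\,d\lambda\le\int_A\varphi_s^+(w_k,b_k)\,d\lambda .
\]
So $q_k$ satisfies its upper bound, and the lower bound is symmetric.

A correspondence from a non-empty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if its graph is closed and its values are non-empty and convex (Fan, 1952; Glicksberg, 1952). We obtain $(w,p)$ satisfying \eqref{bal} and
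\begin{equation}\label{sandwich}
\varphi_s^-(w_k,b_k)\le p_k(s)\le\varphi_s^+(w_k,b_k)\quad\text{almost everywhere.}
\end{equation}

\emph{The scales do not cross.} For $k=2,\dots,n$, let $A_k:=\{s:w_k>\min\{w_k,\dots,w_n\}\}$, so that $A_n$ is empty. By Lemma \ref{l1},
\begin{equation}\label{runs}
\int\sum_{k=2}^n(p_k-p_{k-1})\one_{A_k}\,d\lambda\ge0 .
\end{equation}
Fix a rank $s$ at which \eqref{sandwich} holds for all $k$. Split $\{k:s\in A_k\}$ into maximal runs of consecutive integers. A run $\{i,\dots,j\}$ contributes $p_j-p_{i-1}$ to the integrand. Since $s\in A_j\setminus A_{j+1}$, we have $w_j>w_{j+1}$, and so $p_j<0$. Since either $i=2$ or $s\notin A_{i-1}$, we have $w_{i-1}\le w_i$, and so $p_{i-1}\ge0$. The integrand in \eqref{runs} is thus negative almost everywhere on $\bigcup_kA_k$ and zero elsewhere. Hence every $A_k$ is null. Replacing $w_k$ by $\max\{w_1,\dots,w_k\}$ changes it only on a null set and orders the scales everywhere.

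\emph{Assigning workers.} By \eqref{sandwich}, there are measurable $\theta_k:S\to[0,1]$ such that, almost everywhere,
\[
p_k=(1-\theta_k)\varphi_s^-(w_k,b_k)+\theta_k\varphi_s^+(w_k,b_k).
\]
For a worker $(s,v,\ell)$, let $k\le n$ be the largest index with $w_k(s)<v$. It exists because $v>0$. If $v<b_k(s)$, assign her to firm $k$. Otherwise $k<n$ and $v=w_{k+1}(s)$. In that case assign her to firm $k$ if $\ell<\theta_k(s)$, and to firm $k+1$, where she yields zero profit, if not. This allocation is a ladder in which firm $k$ earns $p_k(s)$ at almost every rank. It is balanced because $(w,p)$ satisfies \eqref{bal}.
\end{proof}

\subsection*{Step 4: How Many Firms Bertrand's Conclusion Requires}

Fix any core allocation, with common profit $\pi$. Its scales may cross. Let $r_1(s)\le\dots\le r_n(s)$ be the numbers $w_1(s),\dots,w_n(s)$ in increasing order. Each $r_k$ is built from the $w_i$ by maxima and minima, so it is a scale. Sorting does not change the sum of the integrands that define $B$, so $\sum_kB(r_k)=\sum_iB(w_i)=n\pi$. No term exceeds $\pi$, and therefore
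\[
B(r_k)=\pi\quad\text{for all }k.
\]
Let $C_k:=\{M\le r_k<v\}$ be the set of workers who generate $B(r_k)$. By Proposition \ref{p1}(ii), these sets are disjoint up to null sets.

The next lemma turns a weak bound on productivity in $C_{k+1}$ into a strict bound in $C_k$. If the strict bound failed, a firm could lower the scale $r_{k+1}$ to just below the bound. It would gain workers of $C_k$ at a first-order profit, and give up only workers on whom it earned almost nothing.

\begin{lemma}\label{l2}
Let $k<n$ and let $u$ be a scale. If $v\le u$ almost everywhere on $C_{k+1}$, then $v<u$ almost everywhere on $C_k$.
\end{lemma}

\begin{proof}
For $\delta>0$, consider the scale $z:=\max\{r_k,\min\{r_{k+1},u-\delta\}\}$. Almost every worker in $C_{k+1}$ with $v-r_{k+1}\ge\delta$ has $z=r_{k+1}$, so she contributes equally to $B(z)$ and $B(r_{k+1})$. Each worker in $C_{k+1}$ with $v-r_{k+1}<\delta$ contributes less than $\delta$ to $B(r_{k+1})$.

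Let $T:=C_k\cap\{v\ge u\}$. A worker in $T$ with $v-r_k\ge\delta$ has $M\le r_k\le z\le v-\delta$, so she contributes at least $\delta$ to $B(z)$. Hence
\[
0\ge B(z)-B(r_{k+1})\ge\delta\,\mu\big(T\cap\{v-r_k\ge\delta\}\big)-\delta\,\mu\big(C_{k+1}\cap\{v-r_{k+1}<\delta\}\big).
\]
Divide by $\delta$ and let $\delta\downarrow0$. The first measure tends to $\mu(T)$ and the second to zero, so $\mu(T)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
The opening claim is part of Proposition \ref{p1}.

(a) By the definition of $h$, a Bertrand allocation exists if and only if $n\ge h$. In any Bertrand allocation $B$ is identically zero and so are profits. It is therefore in the core.

(b) Suppose $n\ge h+1$ and fix a core allocation. Take scales $u_1,\dots,u_h$ as in the definition of $h$, sorted so that $u_1\le\dots\le u_h$. Almost everywhere on $C_n$ we have $v\le u_h$. By Lemma \ref{l2}, almost everywhere on $C_{n-1}$ we have $v<u_h$, which means $v\le u_{h-1}$ if $h>1$. After $h$ applications of the lemma, $v<u_1$ almost everywhere on $C_{n-h}$. This set is therefore null, and $\pi=B(r_{n-h})=0$. So the allocation is a Bertrand allocation.

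Conversely, suppose every core allocation is a Bertrand allocation. By Propositions \ref{p2} and \ref{p3}, some ladder is then a Bertrand allocation. Since $w_1=0<v$, the scales $w_2,\dots,w_n$ pay almost every worker her productivity. Hence $h\le n-1$.

(c) Consider an equilibrium. No worker holds an offer above her wage $M$. A firm that offers $\min\{z+\varepsilon,1\}$ to the set $\{M\le z<v\}$ thus hires all of it. By Proposition \ref{p1}, the induced allocation is in the core.

Suppose that $\pi>0$. Then $C_n$ has positive measure. By Proposition \ref{p1}(ii), almost every worker in $C_n$ is employed by a firm whose scale is strictly the highest at her rank. Let firm $i$ employ a positive measure of them, and put
\[
y:=\max_{j\ne i}w_j,\qquad z:=\min\Big\{w_i,\frac{w_i+y}{2}\Big\}.
\]
Let firm $i$ deviate by offering $\min\{z+\varepsilon,1\}$ to $E:=E_i\cap\{v>w_i\}$. Every rival offer to a worker in $E$ is at most $\min\{w_i,y\}\le z$, and $z<1$ on $E$, so all these workers accept. The deviation earns at least $\pi+\int_E(w_i-z)\,d\mu-\varepsilon$. The integral is positive, because $z<w_i$ wherever $w_i>y$. For small $\varepsilon$ this is a contradiction. So $\pi=0$ and the allocation is a Bertrand allocation.

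Next, almost every worker must hold two offers equal to $v$. Otherwise there are a firm $i$, an $\varepsilon>0$, and a positive measure of its employees who have $v=w_i>\varepsilon$ and no rival offer of $v-\varepsilon$ or more. Offering $(w_i-\varepsilon)^+$ to these workers alone would earn a positive profit. Thus, for almost every worker, two consecutive numbers among $r_1(s),\dots,r_n(s)$ equal $v$. One of them has an even index. The scales $r_2,r_4,\dots$ then show that $h\le n/2$.

Finally, suppose $n\ge2h$. For $j=1,\dots,h$, let firms $2j-1$ and $2j$ both offer $u_j$ to the set $\{v=u_j\}$, and let the other firms make no offers. Let each worker accept a highest offer, breaking ties toward the lowest-numbered firm. After any deviation by one firm, almost every worker still holds a rival offer of $v$. No deviation earns a positive profit, so this is an equilibrium.
\end{proof}

\section{Discussion}

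When the law ranks workers by productivity, two firms suffice for Bertrand's outcome. When it does not, the market still has an efficient core allocation, but workers are paid their productivity in every core allocation only if there are more firms than the $h$ scales this requires. A modeler who assumes that wages equal productivity under a pay rule is thus making an assumption about the ranking and the number of firms. Where that assumption fails, the balanced ladder offers a replacement, and Theorem \ref{t3} measures the error.

We close with some comments on scope.
\begin{itemize}
\item The results apply to product markets in which consumers have unit demand and a common reservation price of $1$. Read $1-v$ as the cost of serving a consumer and $1-w$ as her price. Sellers may refuse customers but may not charge a higher-ranked customer more.
\item Theorems \ref{t1}, \ref{t2}, and \ref{t3}(a) use only (C) and the closure properties of scales listed in Section 2. Given (C), they also hold when scales are defined by caps on pay gaps, $z(s)-z(s')\le d(s,s')$ with $d\ge0$.
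\item Uniqueness concerns the balanced ladder, and the core can be larger. With one rank and uniform productivity, let firm $k$ pay $k/(n+1)$ and employ the workers with $k/(n+1)<v\le(k+1)/(n+1)$. This allocation is in the core by Proposition \ref{p1}, and it leaves the least productive workers unemployed.
\item Our arguments rely on identical firms, constant returns, and a common outside option. We do not treat markets without these features, or mixed equilibria when $n<2h$.
\end{itemize}

\appendix
\section*{Appendix: Remaining Proofs}

\subsection*{Uniqueness and Interlacing in Theorem \ref{t1}}

\begin{proof}
Suppose each $F_s$ is atomless with support $[0,1]$. In any ladder, $p_k(s)=\varphi_s(w_k,w_{k+1})$, where $\varphi_s(a,b):=\int_a^b(v-a)\,dF_s(v)$.

Take two balanced ladders, possibly with different numbers of firms, and count the top constant $1$ among the scales of each. Let $y_1,\dots,y_{n+1}$ be consecutive scales of the first and $y'_1,\dots,y'_{n+1}$ consecutive scales of the second. We claim that if $y_1\le y_1'$ and $y_{n+1}\le y'_{n+1}$, then $y_k\le y_k'$ almost everywhere for all $k$.

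Let $q_k:=\varphi_s(y_k,y_{k+1})-\varphi_s(y'_k,y'_{k+1})$ and $A_k:=\{y_k>y_k'\}$. Applying Lemma \ref{l1} to each ladder and subtracting gives
\[
\int\sum_{k=2}^n(q_k-q_{k-1})\one_{A_k}\,d\lambda\ge0 .
\]
At a given rank, a maximal run $\{i,\dots,j\}$ of $\{k:s\in A_k\}$ contributes $q_j-q_{i-1}$. At its upper end, $y'_j<y_j\le y_{j+1}\le y'_{j+1}$, so $q_j<0$ by full support. At its lower end, $y_{i-1}\le y'_{i-1}\le y'_i<y_i$, so $q_{i-1}\ge0$. Hence every $A_k$ is null, which proves the claim.

For two balanced ladders with $n$ firms, the claim applies in both directions, so their scales agree almost everywhere. Since the $F_s$ are atomless, so do their assignments of workers. For interlacing, apply the claim to $(w'_1,\dots,w'_{n+1})$ and $(w_1,\dots,w_{n+1})$, and then to $(w_1,\dots,w_{n+1})$ and $(w'_2,\dots,w'_{n+2})$.
\end{proof}

\subsection*{Proof of Theorem \ref{t3}}

\begin{proof}[Proof of part (a)]
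Fix a balanced ladder, so that $L_n=n\pi$. Let $\Delta_k:=w_{k+1}-w_k$, and let $\sigma_k(s)$ be the share of rank-$s$ workers employed by firm $k$. Apply \eqref{key} to each constant scale $t\in[0,1)$ and integrate over $t$. This gives $\int\sum_k\Delta_kp_k\,d\lambda\le\pi$. Since $p_k\le\Delta_k\sigma_k$ and $\sum_k\sigma_k=1$, the Cauchy--Schwarz inequality gives
\[
\Big(\sum_kp_k\Big)^2\le\Big(\sum_k\sqrt{\Delta_kp_k}\sqrt{\sigma_k}\Big)^2\le\sum_k\Delta_kp_k .
\]
By Jensen's inequality, $L_n^2\le\pi=L_n/n$, so $L_n\le1/n$. For equality, take one rank and $v$ uniform on $\{1/n,2/n,\dots,1\}$. Let firm $k$ pay $(k-1)/n$ and employ the workers with $v=k/n$. Every $p_k$ equals $1/n^2$, so this ladder is balanced and $L_n=1/n$.

Now fix scales $u_1,\dots,u_m$, with $U$ as in the definition of $Q_m$, and let $z_j:=(u_j-\varepsilon)^+$. If an employee of firm $k$ has $U>w_k+\varepsilon$, then $w_k<z_j<v\le w_{k+1}$ for some $j$, and so $k=\kappa(z_j(s),s)$. Thus a worker whose firm is none of the $\kappa(z_j(s),s)$ has $v-U\ge v-M-\varepsilon$. All workers have $v-U\ge0$. By \eqref{key},
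\[
\int(v-U)\,d\mu\ge n\pi-\sum_{j=1}^m\int p_{\kappa(z_j)}\,d\lambda-\varepsilon\ge(n-m)\pi-\varepsilon .
\]
Hence $Q_m\ge(n-m)L_n/n$.
\end{proof}

For the remaining parts, assume that each $F_s$ has a density. We need an approximation lemma. Given an integrable function $f$ and a finite partition of $[0,1)$ into intervals $I=[a,b)$, define
\[
e_I:=\int_I(v-a)f(v)\,dv,\qquad e:=\sum_Ie_I,\qquad \hat f:=\frac{2e_I}{|I|^2}\ \text{ on }I .
\]
On each interval, $\hat f$ is a weighted average of $f$. The map $f\mapsto\hat f$ is linear, and $\int_I|\hat f|\le2\int_I|f|$.

\begin{lemma}\label{l3}
Consider a sequence of finite partitions that depend measurably on $s$, and compute $e(s)$ and $\hat f_s$ from $f_s$. If $\int e(s)\,d\lambda\to0$, then $\iint|\hat f_s-f_s|\,dt\,d\lambda\to0$.
\end{lemma}

\begin{proof}
The inner integral is at most $3$. By passing to subsequences and using dominated convergence, it suffices to treat a single density $f$ and partitions with $e\to0$.

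Fix $\varepsilon>0$ and a continuous $c$ on $[0,1]$ with $\int|f-c|<\varepsilon$. Choose $\delta>0$ such that $c$ varies by at most $\varepsilon$ on intervals of length at most $\delta$. Over the cells of length at most $\delta$, the functions $|\hat f-\hat c|$, $|\hat c-c|$, and $|c-f|$ have integrals at most $2\varepsilon$, $\varepsilon$, and $\varepsilon$.

There are at most $1/\delta$ longer cells. Over these, $\hat f$ has integral at most $2e/\delta$. For any $\eta>0$, $f$ has integral at most $e/\eta+\omega(\eta)/\delta$ over them, where $\omega(\eta)$ is the largest mass of an interval of length $\eta$. Hence $\limsup\int|\hat f-f|\le4\varepsilon+\omega(\eta)/\delta$. Let $\eta\downarrow0$ and then $\varepsilon\downarrow0$.
\end{proof}

We use two facts about $\mathcal G$. First, if $g\in\mathcal G$ and $\varepsilon\in(0,1)$, then $g^\varepsilon:=(1-\varepsilon)g+\varepsilon$ is in $\mathcal G$ and $1/g\ge(1-\varepsilon)/g^\varepsilon$. So the infimum that defines $K$ may be taken over families bounded away from zero. Second, for each $q\in(0,1)$, the map from $s$ to the $q$-quantile of $g_s$ is a scale. We call these the quantile scales of $g$. Double integrals below are with respect to $dt\,d\lambda(s)$.

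\begin{proof}[Proof of part (b)]
Taking $g=1$ shows that $K\le1/2$, and \eqref{K} shows that $K>0$. Since $Q_n\le L_n$, it suffices to prove that $\liminf nQ_n\ge K$ and $\limsup nL_n\le K$.

For the first bound, choose sorted scales $u_1,\dots,u_n$ with shortfall $R_n<Q_n+1/n^2$. We may assume that $0<u_1<\dots<u_n<1$. Indeed, replacing $u_j$ by $(1-\eta)u_j+\eta^2j/(n+1)$ achieves this, and it raises the shortfall by at most $\eta+\mu(v<\eta)$, which is small for small $\eta$. By part (a), $R_n\to0$.

At each rank these scales cut $[0,1)$ into $n+1$ cells, and $R_n=\int e(s)\,d\lambda$. Let $g_s:=1/((n+1)|I|)$ on each cell $I$. The quantile function of $g_s$ linearly interpolates $0,u_1(s),\dots,u_n(s),1$, so $g\in\mathcal G$. Since $e_I=\int_I\hat f_s\,|I|/2\,dt$,
\[
(n+1)R_n=\iint\frac{\hat f}{2g}\ge(1-\varepsilon)\iint\frac{\hat f}{2g^\varepsilon}\ge(1-\varepsilon)\Big(K-\frac1{2\varepsilon}\iint|\hat f-f|\Big).
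\]
By Lemma \ref{l3}, $\liminf nQ_n\ge(1-\varepsilon)K$ for every $\varepsilon\in(0,1)$.

For the second bound, partition $[0,1)$ at each rank into the non-empty intervals $[w_k,w_{k+1})$ of the balanced ladder. Let $\Delta(t,s)$ be the length of the cell that contains $t$. Then
\[
p_{\kappa(t,s)}(s)=\tfrac12\hat f_s(t)\Delta(t,s)^2,\qquad L_n=\int e(s)\,d\lambda=\iint\tfrac12\hat f\Delta .
\]
Fix $g\in\mathcal G$ bounded away from zero. Applying \eqref{key} to its quantile scales and integrating over $q$ gives $\iint\frac12\hat f\Delta^2g\le L_n/n$. By the Cauchy--Schwarz inequality,
\[
L_n^2\le\iint\frac{\hat f}{2g}\cdot\iint\frac{\hat f\Delta^2g}{2}\le\frac{L_n}{n}\iint\frac{\hat f}{2g}.
\]
Since $L_n\to0$, Lemma \ref{l3} gives $\limsup nL_n\le\iint f/(2g)$. Taking the infimum over $g$ completes the proof.
\end{proof}

\begin{proof}[Proof of part (c)]
In a core allocation, $d:=v-M$ is non-negative almost everywhere by Proposition \ref{p1}. Hence $L_n'\ge Q_n$, and the lower bound follows from part (b). Also, $n\pi\le L'_n$.

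Fix $g\in\mathcal G$ bounded away from zero. Integrating $B(z)\le\pi$ over its quantile scales gives
\[
\int\frac{\gamma d^2}{2}\,d\mu\le\frac{L'_n}{n},\qquad\text{where}\quad\gamma:=\frac2{d^2}\int_{v-d}^v(v-t)g_s(t)\,dt
\]
and $\gamma:=g_s(v)$ if $d=0$. By the Cauchy--Schwarz inequality, $(L'_n)^2\le\int\gamma d^2\,d\mu\cdot\int\gamma^{-1}d\mu$. Therefore
\[
nL'_n\le2\int\gamma^{-1}\,d\mu .
\]
The choice $g=1$ gives $L_n'\le2/n$, so $d\to0$ in measure as $n\to\infty$. Because $F_s$ has a density, the productivity of almost every worker is a Lebesgue point of $g_s$. Hence $\gamma\to g_s(v)$ in measure. Since $\gamma\ge\inf g>0$, bounded convergence gives $\limsup nL'_n\le2\iint f/g$. The infimum of the right-hand side over $g$ is $4K$.
\end{proof}

\section*{References}
\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{5pt}

Barlow, R.~E., D.~J. Bartholomew, J.~M. Bremner, and H.~D. Brunk (1972). \emph{Statistical Inference under Order Restrictions}. Wiley.

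Bennett, W.~R. (1948). Spectra of Quantized Signals. \emph{Bell System Technical Journal}, 27:446--472.

Bulow, J. and J. Levin (2006). Matching and Price Competition. \emph{American Economic Review}, 96:652--668.

Fan, K. (1952). Fixed-Point and Minimax Theorems in Locally Convex Topological Linear Spaces. \emph{Proceedings of the National Academy of Sciences}, 38:121--126.

Feng, S. and B. Zheng (2009). Cherry-Picking in Labor Market with Imperfect Information. IZA Discussion Paper 4309.

Gentile Passaro, D., F. Kojima, and B. Pakzad-Hurson (2024). Equal Pay for Similar Work. arXiv:2306.17111.

Glicksberg, I.~L. (1952). A Further Generalization of the Kakutani Fixed Point Theorem, with Application to Nash Equilibrium Points. \emph{Proceedings of the American Mathematical Society}, 3:170--174.

Kelso, A.~S. and V.~P. Crawford (1982). Job Matching, Coalition Formation, and Gross Substitutes. \emph{Econometrica}, 50:1483--1504.

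Kojima, F. and B. Pakzad-Hurson (2025). Bertrand Menu Competition. arXiv:2504.16842.

Kolotilin, A. and A. Wolitzky (2026). Competitive Many-to-One Matching: Sorting vs.\ Equality. arXiv:2605.30879.

Manning, A. (1994). Labour Markets with Company Wage Policies. Discussion paper, Centre for Economic Performance, London School of Economics.

Mirsky, L. (1971). A Dual of Dilworth's Decomposition Theorem. \emph{American Mathematical Monthly}, 78:876--877.

Panter, P.~F. and W. Dite (1951). Quantization Distortion in Pulse-Count Modulation with Nonuniform Spacing of Levels. \emph{Proceedings of the IRE}, 39:44--48.
\endgroup

\end{document}
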